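# An Accelerated Rank-One Barrier Method for Decentralized Control of Uncertain Systems in Cubic Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $\mathcal H_2$-guaranteed cost design of a decentralized controller for a system with $n$ states and $M$ uncertainty vertices is a semidefinite program (SDP) with up to $\Theta(n^2)$ unknowns. Interior point methods solve linear systems of that order. First-order methods have iteration bounds polynomial in the norm of the Lyapunov matrix, which can be exponential in $n$. We propose a primal-dual barrier method that avoids both costs. It solves any SDP built from $L$ terms $\pm TXT^\top$, with positive semidefinite variables and all orders at most $N$, to relative backward error $\varepsilon$ in $\tilde O(LN^3/\varepsilon)$ arithmetic operations. The norms of the data and of the solution enter only through logarithms. For the control problem, it returns an exactly feasible design in $\tilde O(Mn^3/\varepsilon)$ operations, with cost arbitrarily close to or below that of the best design having a coordinate-free margin $\varepsilon$. Finally, we prove that this guarantee cannot be attained in polylogarithmic parallel time unless every problem in P can be solved in polylogarithmic space.

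## 1 Introduction

In vehicle platoons, power networks and process plants, each actuator usually sees only the state of its own subsystem, and the model is known only approximately. Choosing the best feedback under these restrictions is the optimal decentralized control (ODC) problem. Basic versions of it are NP-hard [1]. A standard remedy is to require a block diagonal Lyapunov matrix common to all vertices of the uncertainty set [2]. This gives linear matrix inequalities (LMIs) whose unknown is itself a matrix, as is typical in robust control [3].

Without uncertainty or structure, the design reduces to a Riccati equation, which is solved in cubic time. The LMIs are far more expensive. When the subsystems are large, the Newton matrix of an interior point method has $\Theta(n^4)$ entries. Factoring it takes $\Theta(n^6)$ classical operations, and the bounds based on fast matrix multiplication [4] still contain $n^{2\omega}\ge n^4$, where $\omega$ is the multiplication exponent. Projection and rescaling methods [5, 6] depend logarithmically on conditioning, but need projections in a space of dimension $\Theta(n^2)$.

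Yang, Zhao, Li and Sun [7] applied a Halpern-accelerated proximal alternating direction method of multipliers (APADMM) to this SDP. They proved an $O(1/k)$ residual bound and solved instances on which an interior point solver ran out of memory. That rate is now known to be optimal for a class of ADMM-type methods [8]. However, the bound is proportional to the distance from the initial point to a solution, and each iteration solves a linear system of order $\Theta(Mn^2)$. Subgradient methods for guaranteed cost design [9] and accelerated matrix game solvers [10] avoid the linear systems, but they also depend polynomially on a radius or width.

Logarithmic dependence on such parameters is familiar when errors are measured in relative scale. Examples are packing and covering linear programs [11, 12], packing SDPs [13], and Nesterov's barrier subgradient method [14], which takes about $\nu/\varepsilon^2$ steps for a barrier parameter $\nu$. These results need positivity assumptions that Lyapunov inequalities do not satisfy. For mixed packing and covering SDPs, the iteration bound announced in [15] was withdrawn by its authors.

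In this paper, we write each LMI as a difference of two positive maps and measure its error relative to their sum. To our knowledge, the resulting method is the first for LMIs with matrix variables that combines cubic cost, logarithmic dependence on conditioning, and an accelerated $1/\varepsilon$ rate.

### 1.1 Main Contribution

- **i)** We prove that an SDP with $L$ matrix terms of order at most $N$ can be solved to relative backward error $\varepsilon$ in $\tilde O(LN^3/\varepsilon)$ operations and $O(LN^2)$ storage (Theorem 4.3). For dense terms, this is $\tilde O(1/\varepsilon)$ times the classical cost of checking one candidate solution. No error bound, strict complementarity or Slater condition is assumed.
- **ii)** We compute a robustly stabilizing decentralized controller, with an exact certificate of its cost, in $\tilde O(Mn^3/\varepsilon)$ operations (Theorem 5.1). Here $1/\varepsilon$ is about the square root of the ratio of time scales allowed in the designs we compare with.
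- **iii)** We show that this task is inherently sequential under a standard complexity assumption, even for scalar subsystems (Theorem 5.3).

Section 2 states the control problem and the general model. Section 3 presents and analyzes the method, and Section 4 implements it. Section 5 returns to the control problem, and Section 6 concludes.

**Notation.**

- $\langle A,B\rangle=\operatorname{Tr}(AB)$ for symmetric matrices, and $\|\cdot\|$ is the spectral norm. We write $\pm A\preceq B$ for $-B\preceq A\preceq B$.
- A *block space* consists of the real symmetric matrices that are block diagonal for a fixed partition. The projection $\Pi$ onto it deletes the other entries and preserves semidefiniteness. Tuples of matrices are identified with block diagonal matrices.
- We count operations in exact real arithmetic, allowing square roots and Gaussian samples.
- $\tilde O$ hides factors polylogarithmic in the dimensions, the norm bounds, and the reciprocals of the tolerances and the failure probability.

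## 2 Optimal decentralized control problem

### 2.1 Problem statement

Consider the system
$$
\dot x=Ax+B_2u+B_1w,\qquad z=Cx+Du,\qquad u=-Kx, \tag{1}
$$
where $x\in\mathbb R^n$, $u\in\mathbb R^m$ and $C^\top D=0$. The gain is $K=\operatorname{blkdiag}\{K_1,\dots,K_m\}$ with $K_j\in\mathbb R^{1\times n_j}$ and $\sum_jn_j=n$. The pair $(A,B_2)$ lies in the convex hull of known vertices $(A^i,B_2^i)$, $i=1,\dots,M$. Following [2, 7], set
$$
\Phi=\begin{bmatrix}C^\top C&0\\0&D^\top D\end{bmatrix},\quad
W=\begin{bmatrix}W_1&W_2\\W_2^\top&W_3\end{bmatrix},\quad
E=[\,I\ \ 0\,],\quad F_i=[\,A^i\ \ {-B_2^i}\,],
$$
$$
\mathcal F_i(W)=F_iWE^\top+EWF_i^\top+B_1B_1^\top .
$$
Let $\mathbb W$ be the space of symmetric $W$ for which $W_1$ and $W_2$ are block diagonal conformally with $K$, and $W_3$ is diagonal. After a permutation, $\mathbb W$ is a block space of order $n+m\le 2n$. The guaranteed cost SDP is
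$$
\min\{\langle\Phi,W\rangle:\ W\in\mathbb W,\ W\succeq0,\ \mathcal F_i(W)\preceq0,\ i=1,\dots,M\}. \tag{2}
$$
In [7], $W_3$ need not be diagonal. This makes no difference, since it can be replaced by the diagonal matrix $W_2^\top W_1^{\dagger}W_2\preceq W_3$.

**Lemma 2.1** ([2]; see also [7, Lemma 2.1]). *If $W\in\mathbb W$, $W\succ0$ and $\mathcal F_i(W)\prec0$ for all $i$, then $K=W_2^\top W_1^{-1}$ is decentralized. It stabilizes every plant in the polytope, with squared $\mathcal H_2$ norm at most $\langle\Phi,W\rangle$.*

### 2.2 A two-sided model of the ODC problem

Fix a time unit $h>0$ and put $T_i^{\pm}=(E\pm hF_i)/\sqrt{2h}$. Then
$$
\begin{aligned}
\mathcal F_i(W)&=T_i^+W(T_i^{+})^\top-T_i^-W(T_i^{-})^\top+B_1B_1^\top,\\
\mathcal M_i(W)&:=T_i^+W(T_i^{+})^\top+T_i^-W(T_i^{-})^\top=h^{-1}W_1+hF_iWF_i^\top .
\end{aligned}\tag{3}
$$
We say that a positive semidefinite $W\in\mathbb W$ *has margin $\varepsilon$* if
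$$
\mathcal F_i(W)+\varepsilon\mathcal M_i(W)\preceq0,\qquad i=1,\dots,M. \tag{4}
$$

**Remark 2.2.** Condition (4) is the classical disk constraint on the closed-loop poles [16]. For $W_3=KW_1K^\top$ and $A_K=A^i-B_2^iK$, it reads
$$
(I+\varepsilon hA_K)W_1(I+\varepsilon hA_K)^\top+\varepsilon hB_1B_1^\top\preceq(1-\varepsilon^2)W_1 .
$$
The fastest and slowest real poles in this disk have ratio about $4/\varepsilon^2$. The condition is invariant under changes of local state coordinates, so it places no limit on the condition number of $W_1$.

By (3), problem (2) is a case of
$$
\min\{\langle c,X\rangle:\ X=(X_j)_j\succeq0,\ \ \mathcal P_i(X)-\mathcal N_i(X)\preceq G_i\ \text{ for all } i\}. \tag{5}
$$
Each variable and each constraint lives in a block space of order at most $N$. Each of $\mathcal P_i$ and $\mathcal N_i$ is a sum of *terms* $\Pi_i(TX_jT^\top)$, with its own matrix $T$ for each term. The symmetric matrices $c$ and $G$ are arbitrary. Let $L$ be the total number of terms, and assume that every variable and every constraint is involved in at least one.

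## 3 An accelerated barrier method for solving the two-sided model

We first combine (5) and its dual into one system. We then show that a barrier potential for this system can be increased by $\Omega(\varepsilon)$ per elementary update.

### 3.1 The barrier method

Call the variables and constraints of (5) *nodes*. Two nodes are *neighbors* if a term joins them. Let $\nu$ be the sum of the orders of all nodes. Fix $\varepsilon\in(0,1]$. For $U=(X,\Lambda)$, where $\Lambda$ is the multiplier, define $q=(c,G)$ and
$$
\begin{aligned}
\mathcal KU&=\big((1+\varepsilon)\mathcal P^*\Lambda-(1-\varepsilon)\mathcal N^*\Lambda,\ \ (1+\varepsilon)\mathcal NX-(1-\varepsilon)\mathcal PX\big),\\
\mathcal SU&=\big((\mathcal P+\mathcal N)^*\Lambda,\ \ (\mathcal P+\mathcal N)X\big).
\end{aligned}
$$
The map $\mathcal S$ is self-adjoint and preserves semidefiniteness. Moreover,
$$
\mathcal K+\mathcal K^*=2\varepsilon\mathcal S,\qquad \pm\mathcal KU\preceq2\mathcal SU\quad\text{for }U\succeq0. \tag{6}
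$$
Given $\zeta\in(0,1]$, our target is
$$
\bar U\succ0,\qquad q+\mathcal K\bar U\succeq-\zeta I,\qquad\langle q,\bar U\rangle\le\zeta. \tag{7}
$$

**Lemma 3.1.** *If $\bar U=(X,\Lambda)$ satisfies (7), then $(1-\varepsilon)\mathcal PX-(1+\varepsilon)\mathcal NX\preceq G+\zeta I$. Furthermore,*
$$
\langle c,X\rangle\le\langle c,X^*\rangle+\zeta(1+\operatorname{Tr}X^*)
$$
*for every $X^*\succeq0$ with $(1+\varepsilon)\mathcal PX^*-(1-\varepsilon)\mathcal NX^*\preceq G$.*

*Proof.* The first claim is the second component of $q+\mathcal K\bar U\succeq-\zeta I$. Pairing the first component with $X^*$ gives $-\zeta\operatorname{Tr}X^*\le\langle c,X^*\rangle+\langle\Lambda,G\rangle$. Finally, $\langle\Lambda,G\rangle\le\zeta-\langle c,X\rangle$. ∎

The following assumption is used for the analysis and is removed in Section 4.

**Assumption 1.** There are $\Gamma\ge2$ and $\hat U\succeq0$ such that $\|q\|$, $\|\mathcal SI\|$ and $\operatorname{Tr}\hat U$ are at most $\Gamma$, and $q-\mathcal K^*\hat U\succeq\Gamma^{-1}I$. Only $\Gamma$ is known to the algorithm.

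The method maintains a scalar $t\ge0$, a point $U\succ0$, and its slack
$$
Z=Z^0+tq+\mathcal KU\succ0, \tag{8}
$$
where $Z^0$ is fixed and small. It also maintains positive definite approximations $Q\approx U^{-1}$ and $Y\approx Z^{-1}$. These determine an approximate gradient, a weight, and a rate for each node $b$:
$$
g=Q+\mathcal K^*Y-q,\qquad R=Q+\mathcal SY,\qquad w_b=\langle Q_b,Y_b\rangle+\varepsilon\langle Y_b,(\mathcal SY)_b\rangle>0. \tag{9}
$$

We use one subroutine, $\mathrm{Test}(A,B,\theta)$, where $A$ and $B\succ0$ belong to the same block space. It either *passes*, or returns a vector $v$ supported in one block with
$$
v^\top Bv=1,\qquad |v^\top Av|\ge\theta .
$$
A pass is *correct* if $\pm A\preceq2\theta B$.

> **Algorithm 1. The accelerated rank-one barrier method**
>
> Set $\delta=\sqrt\varepsilon/100$ and $\alpha=\zeta/(24\Gamma^5)$. Set $t=0$, $U=\alpha I$, $Z^0=\alpha(I-\mathcal KI)$ and $Q=Y=\alpha^{-1}I$. Give every node a clock $\tau_b=0$. Let $\mathcal L_1$ be empty and let $\mathcal L_2$ contain all nodes. Repeat the first applicable step.
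>
> **Step 1 (refresh).** If there is $b\in\mathcal L_1$, run $\mathrm{Test}(Z_b-Y_b^{-1},Y_b^{-1},\delta)$ and $\mathrm{Test}(U_b-Q_b^{-1},Q_b^{-1},\delta)$. If both pass, remove $b$ from $\mathcal L_1$. Otherwise take one returned vector $v$ and perform the corresponding update
> $$Y_b\leftarrow Y_b+\Big(\frac1{v^\top Z_bv}-1\Big)vv^\top\quad\text{or}\quad Q_b\leftarrow Q_b+\Big(\frac1{v^\top U_bv}-1\Big)vv^\top .$$
> After an update, add $b$ and its neighbors to $\mathcal L_2$.
>
> **Step 2 (ascent).** If there is $b\in\mathcal L_2$, run $\mathrm{Test}(g_b,R_b,25\delta)$. If it passes, remove $b$ from $\mathcal L_2$. Otherwise set
> $$U_b\leftarrow U_b+\delta\operatorname{sign}(v^\top g_bv)\,vv^\top,$$
> and add $b$ and its neighbors to $\mathcal L_1$.
>
> **Step 3 (drift).** Increase $t$, with $\dot U=Y$ and $\dot\tau_b=w_b$ for all $b$, until some clock equals $\varepsilon/250$. Reset one such clock to zero and add its node to $\mathcal L_1$.
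>
> An *event* is a refresh update, an ascent update or a clock reset. After a prescribed number of events, return $\bar U=U/t$.

The slack $Z$ always follows (8). Since $Q$ and $Y$ are constant in Step 3, the motion there is linear.

**Remark 3.2.** Several ingredients are classical. Step 2 resembles the row-action methods for Burg's entropy [17], and Step 1 is a rank-one LogDet projection [18]. Lazy updating goes back to Karmarkar [19]. With exact inverses, Step 3 is continuous-time regularized learning in a zero-sum game, which has a conservation law [20].

A refresh or ascent at threshold $\delta$ gains only about $\delta^2$, so thresholds of order $\varepsilon$ would cost $1/\varepsilon^2$. The source of the acceleration is that the loss during a drift is the *product* of the error in the inverses and the error in the gradient. Both thresholds can therefore be of order $\sqrt\varepsilon$.

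### 3.2 Acceleration and convergence

In this subsection we assume that all passes are correct. For $Y\succ0$, write $e(Z,Y)=\|Y^{1/2}ZY^{1/2}-I\|$.

**Lemma 3.3.**

- (a) *If $\pm A\preceq A'$ and $\pm B\preceq B'$, then $|\langle A,B\rangle|\le\langle A',B'\rangle$.*
- (b) *If $e(Z,Y)\le a<1$, then $Z\succ0$ and $\pm(Z^{-1}-Y)\preceq\frac a{1-a}Y$.*
- (c) *If $\pm A\preceq A'$, then $e(Z+A,Y)\le e(Z,Y)+\langle Y,A'\rangle$.*

*Proof.* For (a), expand $\langle A'+A,B'\pm B\rangle+\langle A'-A,B'\mp B\rangle\ge0$. For (b) and (c), a congruence reduces to $Y=I$. Then (b) is a statement about the eigenvalues of $Z$, and (c) follows from $\|A\|\le\|A'\|\le\operatorname{Tr}A'$. ∎

Let $e_b=\max\{e(U_b,Q_b),e(Z_b,Y_b)\}$. Let $H=q+\mathcal KY$, which is the velocity of $Z$ during a drift.

**Lemma 3.4.** *The matrices $U,Z,Q,Y$ stay positive definite. Between steps,*
$$
b\notin\mathcal L_1\ \Rightarrow\ e_b\le2\delta+\frac{250\delta}{\varepsilon}\tau_b\le3\delta,\qquad\quad b\notin\mathcal L_2\ \Rightarrow\ \pm g_b\preceq50\delta R_b. \tag{10}
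$$
*Along the segment of an ascent update, every $e_b$ is at most $5\delta$. During a drift, every $e_b$ is at most $3\delta$, and*
$$
\pm H\preceq2Q+250\delta\,\mathcal SY. \tag{11}
$$

*Proof.* Initially $Z=\alpha I$, so all $e_b$ vanish and (10) holds. A node leaves a list only after correct passes, which establish its inequality in (10).

Consider a refresh of $Y_b$; the case of $Q_b$ is the same. Since $v^\top Y_b^{-1}v=1$, the updated matrix has, relative to $Y_b$, one eigenvalue $1/(v^\top Z_bv)>0$ and all others equal to one. It is thus positive definite. The update changes only the error $e_b$, and $b$ stays in $\mathcal L_1$. It changes $g$ and $R$ only at $b$ and its neighbors, which enter $\mathcal L_2$.

An ascent starts with $\mathcal L_1$ empty. The normalization $v^\top R_bv=1$ means
$$
v^\top Q_bv+\langle Y,\mathcal S(vv^\top)\rangle=1. \tag{12}
$$
By (6) and Lemma 3.3(c), each error grows by at most $2\delta$. It stays at most $5\delta<1$, so $U,Z\succ0$. The affected nodes enter $\mathcal L_1$, and $g$ and $R$ do not change.

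During a drift both lists are empty. By (6) and (9),
$$
H=Q-g+2\varepsilon\mathcal SY,\qquad\text{so}\qquad\pm H\preceq(1+50\delta)Q+(50\delta+2\varepsilon)\mathcal SY .
$$
This gives (11), because $\delta\le1/100$ and $2\varepsilon\le200\delta$. By Lemma 3.3(c), $e_b$ grows at rate at most
$$
2\langle Q_b,Y_b\rangle+250\delta\langle Y_b,(\mathcal SY)_b\rangle\le\frac{250\delta}{\varepsilon}\,w_b .
$$
Hence (10) is preserved, and $U,Z\succ0$. ∎

Define the potential
$$
V=\varphi(U,Q)+\varphi(Z,Y)-\langle q,U\rangle,
$$
$$
\varphi(Z,Y)=\log\det Z-\big[\langle Y,Z\rangle-\log\det(YZ)-\nu\big].
$$
The bracket is the nonnegative trace–determinant function of Byrd and Nocedal [21]. Thus
$$
V\le\log\det U+\log\det Z-\langle q,U\rangle,\qquad\nabla_Z\varphi=Y+2(Z^{-1}-Y). \tag{13}
$$

**Proposition 3.5.** *After $k$ events, $V$ has increased by at least $\varepsilon k/40000$.*

*Proof.* We treat the three steps in turn.

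*Refresh.* Let $r=v^\top Z_bv$ or $r=v^\top U_bv$, as appropriate, so that $|r-1|\ge\delta$. The update increases $V$ by
$$
r-1-\log r\ge\delta^2/4=\varepsilon/40000 .
$$

*Ascent.* By (8) and (13), the derivative of $V$ in the direction $vv^\top$ is
$$
v^\top g_bv+\langle2(U^{-1}-Q),vv^\top\rangle+\langle2(Z^{-1}-Y),\mathcal K(vv^\top)\rangle .
$$
Along the segment, Lemmas 3.3(b) and 3.4 give $\pm2(U^{-1}-Q)\preceq11\delta Q$ and $\pm2(Z^{-1}-Y)\preceq11\delta Y$. By Lemma 3.3(a), (6) and (12), the last two terms have total magnitude at most $22\delta$. Since $|v^\top g_bv|\ge25\delta$ and the step has length $\delta$, the gain is at least $3\delta^2$.

*Drift.* By (6), $\langle Y,H\rangle-\langle q,Y\rangle=\langle Y,\mathcal KY\rangle=\varepsilon\langle Y,\mathcal SY\rangle$. Therefore
$$
\dot V=\langle Q,Y\rangle+\varepsilon\langle Y,\mathcal SY\rangle+\langle2(U^{-1}-Q),Y\rangle+\langle2(Z^{-1}-Y),H\rangle .
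$$
Now $e_b\le3\delta$, so $\pm2(U^{-1}-Q)\preceq7\delta Q$ and $\pm2(Z^{-1}-Y)\preceq7\delta Y$. Lemma 3.3(a) and (11) yield
$$
\dot V\ge(1-21\delta)\langle Q,Y\rangle+(\varepsilon-1750\delta^2)\langle Y,\mathcal SY\rangle\ge\frac12\sum_bw_b .
$$
Each reset accounts for $\varepsilon/250$ of $\sum_b\int w_b\,dt$. The total gain from drifts is thus at least $\varepsilon/500$ per reset. ∎

We can now state the convergence result.

**Theorem 3.6.** *Under Assumption 1, there is an explicit $k^*=O\big(\nu\varepsilon^{-1}\log(\nu\Gamma/\zeta)\big)$ such that, after $k^*$ events, $t>0$ and $U/t$ satisfies (7).*

*Proof.* Put $\eta=\zeta/(8\Gamma^3)$ and $V^*=2\nu\log(4\nu\Gamma/\eta)+1$. The initial potential is at least $V^0=2\nu\log\alpha-\nu$. Take $k^*=\lceil40000(V^*-V^0)/\varepsilon\rceil$. By Proposition 3.5, $V\ge V^*$ after $k^*$ events.

Let $s=\operatorname{Tr}U+t$. We have $\|Z^0\|\le3\Gamma\alpha=\zeta/(8\Gamma^4)$, and so $\|U\|,\|Z\|\le1+2\Gamma s$. Apply (13) and the inequality $\log(1+x)\le\log(1/a)+ax$, valid for $0<a\le1$, with $a=\eta/(4\nu\Gamma)$:
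$$
V^*\le2\nu\log(1+2\Gamma s)-\langle q,U\rangle\le V^*-1+\eta s-\langle q,U\rangle .
$$
Thus $\langle q,U\rangle\le\eta s-1$. Since $\langle q,U\rangle\ge-\Gamma s$, we also get $s\ge1/(2\Gamma)$.

Assumption 1 and $Z\succ0$ give
$$
\Gamma^{-1}\operatorname{Tr}U\le\langle U,q-\mathcal K^*\hat U\rangle\le\langle q,U\rangle+\langle Z^0+tq,\hat U\rangle\le\eta s+\Gamma^2t .
$$
Hence $s\le s/2+2\Gamma^3t$, and $t\ge s/(4\Gamma^3)\ge1/(8\Gamma^4)$. It follows that
$$
q+\mathcal K(U/t)=(Z-Z^0)/t\succeq-\zeta I,\qquad\langle q,U/t\rangle\le4\Gamma^3\eta\le\zeta .
$$
This is (7). ∎

## 4 A fast implementation of the barrier method

We first implement each event in nearly quadratic time when every node is involved in boundedly many terms. We then reduce the general problem to that case.

### The spectral test

The test is the power method with a random start [22].

**Lemma 4.1.** *Suppose that $B=SS^\top$, with $S$ and $S^{-1}$ stored. Then $\mathrm{Test}(A,B,\theta)$ can be run in $O(N^2\log(2N/\xi))$ operations so that it passes incorrectly with probability at most $\xi$.*

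*Proof.* Let $\hat A=S^{-1}AS^{-\top}$, which can be applied to a vector in $O(N^2)$ operations. Draw $x_0$ uniformly from the unit sphere. Iterate $x_{j+1}=\hat Ax_j/\|\hat Ax_j\|$ for $j<J=\lceil\log_2(\sqrt N/\xi)\rceil$, stopping if $\hat Ax_j=0$. Pass if every $\|\hat Ax_j\|$ is below $\theta$.

Let $u$ be a unit eigenvector for an eigenvalue of modulus $\|\hat A\|$. With probability at least $1-\xi$, we have $|u^\top x_0|\ge\xi/\sqrt N\ge2^{-J}$. In that event,
$$
\prod_{j<J}\|\hat Ax_j\|=\|\hat A^Jx_0\|\ge(\|\hat A\|/2)^J,
$$
so a pass implies $\|\hat A\|\le2\theta$.

If $\|\hat Ax_j\|\ge\theta$ for some $j$, the compression of $\hat A$ to $\operatorname{span}\{x_j,\hat Ax_j\}$ has norm at least $\theta$. An eigenproblem of order at most two gives a unit vector $y$ with $|y^\top\hat Ay|\ge\theta$. Then $v=S^{-\top}y$ satisfies $|v^\top Av|\ge\theta\,v^\top Bv$. Both quadratic forms are sums over blocks, so some nonzero block of $v$ satisfies the same inequality. We return that block, normalized. ∎

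### Rank-one updates and lazy drifts

**Proposition 4.2.** *Suppose that Assumption 1 holds and that every node is involved in $O(1)$ terms. With probability at least $1-\xi$, Algorithm 1 attains (7) in $O(k^*N^2\log(k^*/\xi))$ operations and $O(LN^2)$ storage.*

*Proof.* We may take $N$ to be the largest order of a node, so that $N\le\nu\le k^*$. At each node we store $Q_b,Y_b,R_b$ with square-root factors and their inverses. We also store $g_b,H_b,w_b$, and the values of $U_b,Z_b,\tau_b$ at the time the node was last touched. Initialization costs $O(\nu N^2)$.

Between touches, $U_b,Z_b,\tau_b$ are affine in $t$ with slopes $Y_b,H_b,w_b$. A node is therefore brought up to date in $O(N^2)$ operations, and we do this before testing or changing it. A heap stores the times at which the clocks reach $\varepsilon/250$. A drift just advances $t$ to the smallest of these times.

A refresh or ascent at $b$ changes one matrix there by a multiple of $vv^\top$. Each term incident to $b$ then changes the stored matrices at one neighbor by multiples of $\Pi(aa^\top)$, where $a=Tv$ or $a=T^\top v$. This has rank at most one in each block. For a block $B=SS^\top$ and $y=S^{-1}a\ne0$,
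$$
B+\beta aa^\top=S(I+\beta'yy^\top)^2S^\top,\qquad\beta'=\frac{\sqrt{1+\beta\|y\|^2}-1}{\|y\|^2}.
$$
So all factors and inverses at a node are updated in $O(N^2)$ operations. The changes to $R$ caused by one refresh all have the same sign, so the intermediate matrices are positive definite. An event also changes $O(1)$ heap keys.

Every execution of a step is an event or removes a node from a list, and every event inserts $O(1)$ nodes. There are thus $O(k^*)$ tests. Apply Lemma 4.1 with failure probability $\xi/O(k^*)$ for each, and then apply Theorem 3.6. ∎

### A lifting technique for general problems

**Theorem 4.3.** *Consider problem (5). Let $\kappa\ge2$ bound the norms of $c$, $G$ and all the matrices $T$, and suppose that some feasible point satisfies $X\preceq\kappa I$. Let $\mathrm{opt}$ be the least cost of such a point, and let $\varepsilon,\zeta,\xi\in(0,1)$. With probability at least $1-\xi$, one can compute $X\succ0$ with*
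$$
(1-\varepsilon)\mathcal P_i(X)-(1+\varepsilon)\mathcal N_i(X)\preceq G_i+\zeta I\quad\text{for all }i,\qquad\langle c,X\rangle\le\mathrm{opt}+\zeta. \tag{14}
$$
*The storage is $O(LN^2)$, and the number of operations is*
$$
O\Big(\frac{LN^3}{\varepsilon}\,\ell\,\log(2L)\,\log\frac{2LN\ell}{\varepsilon\xi}\Big),\qquad\ell=\log\frac{2LN\kappa}{\zeta}.
$$

*Proof.* **Lifting.** Compute $\mathcal P(X)$ by the following circuit. Each $X_j$ is distributed to its terms through a binary tree of copies. Each term is applied to its own copy. For each $i$, the results are added along a binary tree. Build a second circuit for $\mathcal N(X)$ in the same way.

The circuits have $O(L)$ wires and depth at most $d=2\lceil\log_2L\rceil+2$. Each non-input wire $a$ is a function $f_a$ of earlier wires, consisting of at most two terms. Introduce a variable $x_a\succeq0$ of zero cost for each such wire, and let $x$ collect the old and new variables. Impose:

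- $f_a(x)-x_a\preceq0$ in the first circuit, and $x_a-f_a(x)\preceq0$ in the second;
- $x_i^+-x_i^-\preceq G_i$, where $x_i^\pm$ are the outputs for $\mathcal P_i$ and $\mathcal N_i$ (zero for an empty sum);
- the bound $\preceq L\kappa^3I$ on every variable.

Write this system as $\mathcal P'x-\mathcal N'x\preceq G'$. It has $O(L)$ nodes, each involved in $O(1)$ terms. An optimal $X^*\preceq\kappa I$, together with its exact wire values, gives a feasible point $x^*$.

**Solving the lifted problem.** Let $\varepsilon_0=\varepsilon/(12(d+1))$ and $\lambda=(1+\varepsilon_0)/(1-\varepsilon_0)$. Since $\lambda\le e^{3\varepsilon_0}$, we have $\lambda^{2d+1}\le1+\varepsilon$. For $\mu\in(0,1)$ chosen below, run Algorithm 1 with tolerances $(\varepsilon_0,\mu)$ on the data
$$
\mathcal P'/(1+\varepsilon_0),\qquad\mathcal N'/(1-\varepsilon_0),\qquad G'+\mu I,\qquad c .
$$
Let $\hat\Lambda$ equal $\lambda(\kappa+1)I$ on the bound constraints and zero elsewhere, and put $\hat U=(x^*,\hat\Lambda)$. The first component of $q-\mathcal K^*\hat U$ is $c+(\kappa+1)I\succeq I$, and the second is at least $\mu I$. So Assumption 1 holds with $\Gamma$ polynomial in $L,N,\kappa,1/\mu$. By Proposition 4.2 and Lemma 3.1, we obtain $x\succ0$ with
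$$
\lambda^{-1}\mathcal P'x-\lambda\mathcal N'x\preceq G'+2\mu I,\qquad\langle c,x\rangle\le\mathrm{opt}+\mu(1+\operatorname{Tr}x^*). \tag{15}
$$

**Recovering a solution.** Let $X$ be the original part of $x$, and let $\bar x_a$ be the exact wire values computed from $X$. Define $\Delta_a=0$ at the inputs and $\Delta_a=f_a(\Delta)+2I$ elsewhere. At most $L$ paths lead from the inputs to a wire. Each has length at most $d$ and contains at most one non-identity term. Hence $\|\Delta_a\|\le2dL\kappa^2$.

For a wire at depth $j$, induction using (15) gives
$$
\bar x_a\preceq\lambda^{2j}(x_a+\mu\Delta_a)\ \text{ in the first circuit},\qquad x_a\preceq\lambda^{2j}(\bar x_a+\mu\Delta_a)\ \text{ in the second}.
$$
Substituting into $\lambda^{-1}x_i^+-\lambda x_i^-\preceq G_i+2\mu I$ yields
$$
\lambda^{-2d-1}\mathcal P_i(X)-\lambda^{2d+1}\mathcal N_i(X)\preceq G_i+8dL\kappa^2\mu I .
$$
Since $\operatorname{Tr}x^*=O(L^2N\kappa^3)$, a choice $\mu=\zeta/\operatorname{poly}(L,N,\kappa)$ gives (14). Finally, $k^*=O(LN\ell\log(2L)/\varepsilon)$, and Proposition 4.2 gives the operation count. ∎

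**Remark 4.4.** The error in (14) is a backward error: up to $\zeta$, the point $X$ is feasible once each term is multiplied by $1\pm\varepsilon$. This relative part is unaffected by any congruence scaling of the variables or constraints. The model also contains the discrete-time guaranteed cost inequalities $F_iWF_i^\top-EWE^\top\preceq-B_1B_1^\top$ and the common Lyapunov inequalities $A_i^\top XA_i-\gamma^2X\preceq-I$.

## 5 Complexity of the guaranteed cost design

### 5.1 Computation of the decentralized controller

**Theorem 5.1.** *Let $\varepsilon,\zeta,\xi\in(0,1)$, and let $\kappa\ge2$ bound $h$, $h^{-1}$, $\|\Phi\|$, $\|B_1\|$ and all $\|F_i\|$. Suppose that some $W$ with margin $\varepsilon$ satisfies $W_1\succeq\kappa^{-1}I$ and $W\preceq\kappa I$, and let $J_\varepsilon$ be the least cost of such a $W$. With probability at least $1-\xi$, one can compute $W\in\mathbb W$ with*
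$$
W\succ0,\qquad\mathcal F_i(W)\prec0\quad(i=1,\dots,M),\qquad\langle\Phi,W\rangle\le J_\varepsilon+\zeta .
$$
*The storage is $O(Mn^2)$, and the number of operations is*
$$
O\Big(\frac{Mn^3}{\varepsilon}\,\ell\,\log(2M)\,\log\frac{2Mn\ell}{\varepsilon\xi}\Big),\qquad\ell=\log\frac{2Mn\kappa}{\varepsilon\zeta}.
$$
*The decentralized gain $K=W_2^\top W_1^{-1}$ stabilizes every plant in the polytope, with squared $\mathcal H_2$ norm at most $J_\varepsilon+\zeta$.*

*Proof.* Put $\sigma=\varepsilon/(2\kappa^2)$. Consider (5) with the single variable $W\in\mathbb W$, the cost $c=\Pi(\Phi)$, and
$$
\mathcal P_i(W)=(1+\tfrac\varepsilon2)T_i^+W(T_i^+)^\top,\quad\mathcal N_i(W)=(1-\tfrac\varepsilon2)T_i^-W(T_i^-)^\top,\quad G_i=-B_1B_1^\top-\sigma I .
$$
Here $L=2M$, $N\le2n$, and the data have norms polynomial in $\kappa$. Every $W$ in the definition of $J_\varepsilon$ is feasible, by (4) and the bound $\frac\varepsilon2\mathcal M_i(W)\succeq\frac{\varepsilon}{2h}W_1\succeq\sigma I$.

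Apply Theorem 4.3 with tolerances $\varepsilon/3$ and $\min\{\zeta,\sigma/2\}$. Since
$$
(1-\tfrac\varepsilon3)(1+\tfrac\varepsilon2)\ge1\ge(1+\tfrac\varepsilon3)(1-\tfrac\varepsilon2),
$$
(14) and (3) give $\mathcal F_i(W)\preceq-\frac\sigma2I$. Lemma 2.1 completes the proof. ∎

**Remark 5.2.** The margin changes the optimal value by $O(\varepsilon)$. Let $W^*$ solve (2), let $W^0\succ0$ have margin $\bar\varepsilon$, and let $W^*\preceq\chi W^0$ with $\chi\ge1$. If $s=\varepsilon\chi/\bar\varepsilon\le1$, then $(1-s)W^*+sW^0$ has margin $\varepsilon$. Its cost exceeds the optimum by at most $s\langle\Phi,W^0\rangle$. Thus $\tilde O(kMn^3)$ operations give an exactly feasible point with objective error $O(1/k)$, and the constant in this error does not depend on the local coordinates.

### 5.2 Comparison with splitting methods

Exponentially large Lyapunov matrices occur with bounded data and a constant margin. Take $M=m=1$, $B_1=I$, $B_2=e_n$, $\Phi=I$, and the cascade $A=-I+2\sum_{j<n}e_{j+1}e_j^\top$. The control does not reach the first $n-1$ states. Comparison with their Gramian shows that every feasible $W$ satisfies
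$$
(W_1)_{n-1,n-1}\ge\int_0^\infty\Big(e^{-t}\frac{(2t)^{n-2}}{(n-2)!}\Big)^2dt=\frac12\binom{2n-4}{n-2}.
$$
Halpern iterates of a nonexpansive map $F$ satisfy $\|u^k-u^0\|\le k\|F(u^0)-u^0\|$ in the norm for which $F$ is nonexpansive. With parameters independent of $n$, the norm used by APADMM is within polynomial factors of the Euclidean norm. From a zero start and without restarts, APADMM therefore needs $2^{\Omega(n)}$ iterations even to reach the size of a feasible point.

On the other hand, $W_1=\operatorname{diag}(16,16^2,\dots,16^n)$ with $W_2=0$ and $W_3=0$ has margin $1/8$ for $h=1$. Indeed, $\hat A=W_1^{-1/2}AW_1^{1/2}$ satisfies $\hat A+\hat A^\top\preceq-I$ and $\|\hat A\|\le3/2$. Theorem 5.1 gives $O(n^4\log n)$ operations for a fixed failure probability.

One might hope that adaptive scaling would let a splitting method match Theorem 5.1 in $\tilde O(1/\varepsilon)$ parallel iterations. The following theorem, proved in Appendix A, is an obstruction.

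**Theorem 5.3.** *Suppose that a deterministic algorithm, given $\varepsilon$, $\kappa$ and rational data of bit length $s$, uses space polynomial in $\varepsilon^{-1}\log(s\kappa)$ and distinguishes the following cases:*

- (a) *the hypotheses of Theorem 5.1 hold with $h=1$;*
- (b) *problem (2) is infeasible.*

*Then every language in P is decidable in polylogarithmic space. This holds even if all subsystems are scalar.*

Uniform circuits can be simulated in space polynomial in their depth [23]. So, unless that conclusion holds, no deterministic method with iterations of polylogarithmic depth attains the guarantee of Theorem 5.1 in $\operatorname{poly}(\varepsilon^{-1}\log(s\kappa))$ iterations.

## 6 Conclusions and future work

We showed that LMIs with positive semidefinite matrix variables can be solved to relative backward error $\varepsilon$ at $\tilde O(1/\varepsilon)$ times the cubic cost of evaluating them. In particular, at a fixed margin, decentralized guaranteed cost design costs about as much as one Riccati equation per vertex, up to logarithmic factors.

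The results concern the SDP (2), and do not reduce the conservatism of its block diagonal Lyapunov matrix. They assume exact arithmetic, the constants have not been optimized, and we report no numerical experiments. Interior point methods remain preferable when very small margins are required or the SDP has few unknowns. A finite-precision analysis and a blocked implementation using fast matrix multiplication are left open.

## Appendix A. The proof of Theorem 5.3

The construction adapts the no-signaling proofs of Kalai, Raz and Rothblum [24], which were applied to linear programming in [25]. We need consistency conditions that tolerate a constant multiplicative error. The symbols $q,r,t,d$ are local to this appendix.

We reduce from the circuit value problem, which is complete for P under logarithmic-space reductions [26]. After padding, the circuit has layers $0,\dots,2^r$, each with $2^r$ wires indexed by $\{0,1\}^r$. Layer $0$ is the input, and every later wire is a function of two wires in the preceding layer.

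**A system of linear inequalities.** Let $q$ be a prime between $2^{Cr}$ and $2^{Cr+1}$, for a large constant $C$. A *cell* is a pair $(j,z)$, where $j$ is a layer and $z\in\mathbb F_q^r$. Its *true value* is the multilinear extension of layer $j$, evaluated at $z$.

An assignment of field elements to at most four cells is *valid* if it obeys each of the following rules whenever all cells in the rule are assigned:

- cells of layer $0$ have their true values;
- each Boolean cell of a later layer equals the multilinear polynomial of its gate, evaluated at its two input cells;
- three cells of one layer on an axis-parallel line agree with an affine function on that line;
- the output cell has value $1$.

Introduce a variable $x(a)\ge0$ for each valid assignment $a$, and put $t=x(\varnothing)$. For a set $S$ of at most four cells strictly containing the domain of $a$, let $x(a|S)$ be the sum of $x$ over the valid extensions of $a$ to $S$. Impose
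$$
x(a)\le4\,x(a|S)+q^{-4}t,\qquad x(a|S)\le4\,x(a)+q^{-4}t. \tag{16}
$$
If the circuit outputs $1$, set $x(a)=1+q^{-9}$ when $a$ assigns only true values, and $x(a)=q^{-9}$ otherwise. Then every left side in (16) is at most half of its right side.

**Lemma A.1.** *If the circuit outputs $0$, then (16) has no nonnegative solution with $t>0$.*

*Proof.* Suppose there is one, and scale it so that $t=1$. For an event $\mathcal E$ concerning the cells of $S$, let $x_S(\mathcal E)$ be the total weight of the valid assignments on $S$ that lie in $\mathcal E$. Summing (16) gives, for $S\subseteq S'$,
$$
x_S(\mathcal E)\le4x_{S'}(\mathcal E)+1/q,\qquad x_{S'}(\mathcal E)\le4x_S(\mathcal E)+1/q. \tag{17}
$$
In particular, the total weight on any $S$ lies in $[1/8,5]$. Call a cell *right* if it is assigned its true value, and *wrong* otherwise. Define
$$
d(u,v)=x_{\{u,v\}}(u\text{ right},\ v\text{ wrong})+1/q .
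$$
Passing to the union of the cells involved and back by (17), we obtain
$$
d(u,w)\le16\big(d(u,v)+d(v,w)\big). \tag{18}
$$
If a rule determines $w$ from $v$ and $v'$, the same argument gives
$$
d(u,w)\le16\big(d(u,v)+d(u,v')\big). \tag{19}
$$

Fix a cell $v$, an axis-parallel line through it, and another cell $v'$ on that line. For $u$ on the line, let $\mathcal E_u$ be the event that $v$ is wrong while the affine interpolant of the values at $v,v'$ is right at $u$. Distinct affine functions agree in at most one point, so these events are disjoint. By (17), $d(u,v)\le16x_{\{v,v'\}}(\mathcal E_u)+6/q$. Hence the average of $d(u,v)$ over the line is at most $86/q$.

Let $u_j$ be independent uniform cells of the layers $j$. Any cell $v$ of layer $j$ can be turned into $u_j$ by randomizing one coordinate at a time. By (18) and the previous paragraph, $\mathbb E\,d(u_j,v)\le2^{O(r)}/q$.

Any cell of layer $j+1$ is determined from layer $j$ by a binary tree of rules of depth at most $r+1$. By (19), $\mathbb E\,d(u_j,u_{j+1})\le2^{O(r)}/q$.

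Finally, apply (18) along a balanced binary splitting of the $2^r$ layers, and once more for the output cell $o$. The splitting has depth $r$, so
$$
\mathbb E\,d(u_0,o)\le2^{O(r)}/q,
$$
with an implied constant independent of $C$. But every valid assignment makes $u_0$ right and $o$ wrong, so $d(u_0,o)\ge1/8$. This is a contradiction for large $C$. ∎

**Elementary inequalities.** In each inequality of (16), give every term a private copy. Add the copies on each side along a balanced binary tree, using upper bounds on the left and lower bounds on the right, and compare the two roots. This gives an equivalent homogeneous system in variables $w_a$, with inequalities of two types on distinct indices:
$$
\text{(I)}\quad p^2w_a+p'^2w_b\le w_c,\qquad\qquad\text{(II)}\quad w_c\le w_a+w_b .
$$
The numbers $p,p'$ are rational and at most $q^2$, and $p'$ may be zero. Each variable is the left side of at most one inequality of type (II).

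The trees have depth $O(r)$. If the circuit outputs $1$, we spread the spare factor $2$ over their levels. This gives a positive solution in which every left side is at most $(1-\theta)^2$ times its right side, where $\theta=\Theta(1/r)$. The ratios of its entries are at most $q^{O(1)}$.

**The control problem.** Use one scalar subsystem for each variable and one vertex for each inequality, with $B_1=I$ and $\Phi=I$:
$$
\begin{aligned}
\text{(I)}&\quad A^i=-I+2e_c(pe_a+p'e_b)^\top,&&B_2^i=0,\\
\text{(II)}&\quad A^i=-I+2e_ae_c^\top,&&B_2^i=2(e_a-e_b)e_c^\top .
\end{aligned}
$$
Since $B_1=I$, every feasible point of (2) has $W_1=\operatorname{diag}(w)\succ0$. Write $K=W_2^\top W_1^{-1}=\operatorname{diag}(k)$. At each vertex,
$$
\hat A=W_1^{-1/2}(A^i-B_2^iK)W_1^{1/2}=-I+2yz^\top\quad\text{with }y\perp z .
$$
The largest eigenvalue of $\hat A+\hat A^\top$ is $2(\|y\|\|z\|-1)$. For the two types, $\|y\|^2\|z\|^2$ equals, respectively,
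$$
\frac{p^2w_a+p'^2w_b}{w_c}\qquad\text{and}\qquad w_c\Big(\frac{(1-k_c)^2}{w_a}+\frac{k_c^2}{w_b}\Big)\ \ge\ \frac{w_c}{w_a+w_b},
$$
with equality at $k_c=w_b/(w_a+w_b)$. So feasibility of (2) gives a positive solution of (16). By Lemma A.1, case (b) holds when the circuit outputs $0$.

When it outputs $1$, take the positive solution above, scaled so that $\min_aw_a=1/\theta$. Take the minimizing gains $k_c$, set the unused gains to zero, and let $W_2=W_1K^\top$ and $W_3=KW_1K^\top$. Then
$$
\hat A+\hat A^\top\preceq-2\theta I,\qquad W_1^{-1}\preceq\theta I,\qquad I+\hat A\hat A^\top\preceq10I .
$$
Thus $W$ has margin $\varepsilon=\theta/10$ for $h=1$, and case (a) holds with $\kappa=2^{O(r)}$.

The instance has bit length $s=2^{O(r^2)}$, and each of its bits is computable from the circuit and its input in space polynomial in $r$. Also $\varepsilon^{-1}\log(s\kappa)=O(r^3)$. Composing the reduction with the assumed algorithm decides the circuit value problem in space polynomial in $r$, which is polylogarithmic in the size of the circuit. ∎
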